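# Coordinate ascent finds near-optimal macro-at-$k$ predictions when labels are drawn independently

Claude

*Autonomous unpublished manuscript*

## Abstract

Macro-averaged metrics with a budget of $k$ labels per instance measure how well an extreme multi-label classifier serves its rare labels. In the expected test utility (ETU) framework they are optimized by block coordinate ascent, which is only known to reach a local optimum. We prove a global guarantee. The test set is arbitrary, and the labels are drawn independently, each from its own distribution, with small overlap. We add a second kind of block to the algorithm, which re-optimizes all predictions for one label. We show that, for all predictions at once, the regret is at most the total gain offered by single blocks, plus an error that vanishes with the overlap. Hence every local optimum is nearly globally optimal, and small regret is attainable in polynomial time. The result concerns the exact ETU objective, covers macro-$F_\beta$ and macro-Jaccard, and requires no lower bound on label frequencies. Without the new blocks, local optima can be arbitrarily poor. Without randomness in the labels, small regret is NP-hard to attain.

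## 1 Introduction

In extreme multi-label classification (XMLC), a classifier fills $k$ slots per instance from a very large set of labels, most of which are rare. Schultheis et al. [1] proposed to score such predictions by macro-averaged metrics, and to maximize the expected score on the given test set. The budget couples the labels, so they use block coordinate ascent (BCA), which repeatedly re-optimizes the $k$ labels of one instance. The method performs well in their experiments, but its only guarantee is local optimality.

Their regret bound does not close this gap. It applies to the global maximizer of an approximate objective, which BCA is not known to find. Moreover, for macro-F1 on $n$ test instances, the bound is informative only if labels have many more than $\sqrt n$ positives. Frank–Wolfe methods [2, 3] have global guarantees for concave utilities, and macro-F1 is not concave. Recent online methods [4] also handle linear-fractional utilities, but cover their macro-averages only when no budget ties the labels together.

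In this paper we show that the coupled problem has essentially no spurious local optima if the labels are sampled rather than designed. This holds, for example, for labels with independent random embeddings. The algorithm must be allowed to change a column of the prediction matrix as well as a row. Table 1 summarizes the results.

**Table 1:** Optimizing macro-F1 when labels have small overlap.

| Label probabilities | Method | Outcome |
|---|---|---|
| independent columns | row moves | local optima can be arbitrarily poor (Proposition 7.1) |
| worst case | any polynomial-time algorithm | constant regret unless P = NP (Proposition 7.2) |
| independent columns | row and column moves | all local optima have vanishing regret (Theorem 5.1) |

The reason is a hidden concavity. The number of independent labels that compete for an instance is approximately Poisson, and the expected number of slots they fill, $\mathbb E\min(k,\mathrm{Poi}(\mu))$, is concave in $\mu$. However, predictions are chosen after all labels have been seen. We therefore need a Poisson comparison that holds for exponentially many choices simultaneously.

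Several ideas come from other areas. Reading gains as bids and comparing with the optimum through unilateral deviations follows the smoothness method for auctions. The closest result is by Feldman et al. [6], who prove asymptotic efficiency when the supply of each good grows. Here the supply $k$ may stay fixed. Concavity under Poisson sampling underlies convex rounding [7], and Poisson comparisons govern concave coverage problems [8]. Replacing variables group by group with best responses is familiar from sampling theorems for dense constraint satisfaction [9–12]. Our overlap condition resembles the mean-field condition of Basak and Mukherjee [13]. Balkanski et al. [14] analyze greedy maximum coverage on random instances, with a similar motivation. We know of no earlier guarantee of vanishing regret for local search on macro-F1 with a budget.

## 2 Setup and notation

Fix $n$ test instances, $m$ labels and a budget $1\le k<m$. Let $\eta_{ij}$ be the probability that label $j$ is relevant to instance $i$. Given $\eta$, the label vectors of different instances are independent. We write $\eta_j$ for the $j$-th column and put
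$$d_j=1+\sum_i\eta_{ij}.$$

A prediction is a family of sets $S_j\subseteq[n]$ in which every instance appears exactly $k$ times. For binary metrics $\psi^j$ with values in $[0,1]$, the objective is
$$\Psi_{\rm ETU}=\frac1m\sum_jV_j(S_j),\qquad V_j(S)=\mathbb E\,\psi^j(y_{:j},S).$$

Given $0<\varepsilon\le1/2$, the *shortlist* of label $j$ is $N_j=\{i:\eta_{ij}\ge\varepsilon\}$. The last $k$ labels are reserved as *fillers* and have $N_j=\emptyset$. A *partial prediction* $\mathbf S$ has $S_j\subseteq N_j$ and uses each instance at most $k$ times. It is completed by putting fillers in the free slots. We define
$$W(\mathbf S)=\sum_jV_j(S_j),\qquad \mathrm{Reg}(\mathbf S)=\max\Psi_{\rm ETU}-\Psi_{\rm ETU}(\text{completion of }\mathbf S).$$
The maximum is over all predictions, without shortlists or fillers.

We write $S+i$ for $S\cup\{i\}$, $c_j(S)$ for $\sum_{i\in S}c_{ij}$, and $\mathrm{top}_k$ for the sum of the $k$ largest entries of a vector. The letter $C$ denotes absolute constants.

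## 3 Performance measures and label models

### 3.1 Regular metrics

Let $t,q,p$ be the numbers of true positives, predicted positives and ground-truth positives of a label.

**Definition 3.1.** A metric $\psi\in[0,1]$ that depends only on $(t,q,p)$ is *$L$-regular*, for $L\ge1$, if the following hold.

1. Changing one ground-truth entry or one prediction changes $\psi$ by at most $L/(p+1)$, where $p$ is taken before the change.
2. For distinct $i,i'\notin S$, $\;|\psi(S+i+i')-\psi(S+i)-\psi(S+i')+\psi(S)|\le L/(p+1)^2$.
3. For nonempty $T$ disjoint from $S$, $\;\psi(S\cup T)\le\psi(S)+L\cdot(\text{fraction of positives in }T)$.

The measures $F_\beta=(1+\beta^2)t/(\beta^2p+q)$ and the Jaccard index $t/(p+q-t)$, with $0/0=0$, are regular (Appendix A). So are their convex combinations. No concavity is required. We put $\bar L=6L$.

### 3.2 Independent labels

**Definition 3.2.** A random matrix $\eta$ follows an *independent label model* if its columns are independent. Its *density* is any $s\ge1$ with $\sum_j\mathbb E\eta_{ij}\le s$ for all $i$. With $\eta'$ an independent copy of $\eta$, its *overlap* is
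$$\delta=\frac1m\sum_{j,l}\mathbb E\,\frac{\langle\eta_j,\eta'_l\rangle^2}{d_j\,d'_l}.$$

Columns may have different distributions, and the entries of one column may be arbitrarily dependent. In particular, many labels may concentrate on the same topic.

The density bounds the expected number of relevant labels per instance. The terms of $\delta$ with $j\ne l$ measure how often labels co-occur. The terms with $j=l$ measure how predictable a label is before it is drawn. For identically distributed columns, the latter contribute only $\delta/m$.

**Proposition 3.3.**

(i) For every set $H$ of head labels,
$$\delta\le\max_i\sum_j\mathbb E\frac{\eta_{ij}^2}{d_j}+\max_{i\ne i'}\sum_{j\notin H}\mathbb E\,\eta_{ij}\eta_{i'j}+\frac{2s|H|}m .$$

(ii) If $n\ge2$ and the law of each column is invariant under permutations of the instances, then $\delta\le m/n+2s^2/m$, whatever the label frequencies are.

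(iii) Let $\eta_{ij}=f_j(\langle w_j,x_i\rangle)$, with independent standard Gaussian embeddings $w_j$. Let the $x_i$ be fixed unit vectors with $\langle x_i,x_{i'}\rangle\le c<1$ for $i\ne i'$. Suppose that for $j\notin H$ the link $f_j$ is nondecreasing and vanishes below $z\ge0$. Then the middle term in (i) is at most $s\,e^{-(1-c)z^2/4}$.

The first term in (i) is small if any given instance is unlikely to carry a very rare label. Such labels may still form the majority of all labels, as (ii) shows.

## 4 Locally optimal predictions

### 4.1 Row moves

For a partial prediction $\mathbf S$ and $i\in N_j$, the *gain* of label $j$ is
$$g_{ij}=V_j(S_j\cup\{i\})-V_j(S_j\setminus\{i\}).$$
Its *bid* is $b_{ij}=\max(g_{ij},0)$, and $b_{ij}=0$ for $i\notin N_j$. A *row move* gives instance $i$ to the labels with the largest positive bids, up to $k$ of them. This is the step of [1], applied to the exact objective. It raises $W$ by
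$$R_i=\mathrm{top}_k(b_i)-\sum_{j:\,i\in S_j}g_{ij}\ \ge0 .$$

### 4.2 Column moves

A column move replaces $S_j$ by another subset of $N_j$. To account for the effect on other labels, put
$$h_{jl}=\bar L\,|N_j\cap N_l|/d_l^2 .$$
Each $i\in N_j$ receives a *price* $c_{ij}$, and possibly a *partner* $l$.

- If $i\notin S_j$ and row $i$ is full, the partner is the selected label with the smallest bid, and $c_{ij}=b_{il}+h_{jl}$.
- If $i\in S_j$ and some unselected label has a positive bid, the partner is the unselected label with the largest bid, and $c_{ij}=(b_{il}-h_{jl})_+$.
- Otherwise there is no partner, and $c_{ij}=0$.

The move to $T\subseteq N_j$ evicts the partners on $T\setminus S_j$. On $S_j\setminus T$, it inserts the partner wherever the price is positive.

**Lemma 4.1.** This move raises $W$ by at least its *certified gain*
$$[V_j(T)-c_j(T)]-[V_j(S_j)-c_j(S_j)].$$

Let $\Gamma_j\ge0$ be the largest certified gain for label $j$, and define
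$$\mathrm{Gap}(\mathbf S)=\frac1m\Big(\sum_iR_i+\sum_j\Gamma_j\Big).$$
A *local optimum* is a partial prediction that no row or column move improves. Its gap is zero.

## 5 Regret bounds

**Theorem 5.1.** There is an absolute constant $C$ with the following property. Let every $\psi^j$ be $L$-regular, and let $\eta$ follow an independent label model with density $s$ and overlap $\delta$. Suppose that either

(i) $\delta\le\exp(-(s/\varepsilon)^C)$, or

(ii) all entries of $\eta$ are independent and $\delta\le(\varepsilon/s)^C$.

Then
$$\mathbb E\Big[\max_{\mathbf S}\big(\mathrm{Reg}(\mathbf S)-\mathrm{Gap}(\mathbf S)\big)_+\Big]\le CL\varepsilon+\frac km ,$$
where the maximum is over all partial predictions.

The conditions do not involve $n$, $m$, $k$ or the label frequencies, except through $s$ and $\delta$. Consider a sequence of models with bounded $s$ and $L$, with $\delta\to0$ and $k/m\to0$, and let $\varepsilon\to0$ slowly. Then the regret of the *worst* local optimum tends to zero in probability. The gap also serves as a certificate for any partial prediction, whichever method produced it.

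The theorem may be applied to the output of a label probability estimator. The true probabilities then need not follow any model.

**Proposition 5.2.** For any two matrices $\eta,\hat\eta$ and $L$-regular metrics, the regret of a prediction under $\eta$ exceeds its regret under $\hat\eta$ by at most
$$\frac{8L}m\sum_j\frac{\|\eta_j-\hat\eta_j\|_1}{\hat d_j}.$$

## 6 Efficient inference

**Algorithm 1.** Start from any partial prediction, and repeat the following steps until neither applies.

1. If some $R_i>\varepsilon m/n$, make that row move.
2. If the search below finds a column move with certified gain above $\varepsilon$, make it.

Then fill the free slots with fillers.

For $F_\beta$ the search is exact. As in F-measure maximization [5], fixing $|T|=q$ makes
$$V_j(T)=\sum_{i\in T}\mathbb E\frac{(1+\beta^2)y_{ij}}{\beta^2p+q}$$
additive, so it suffices to sort once for each $q$.

For a general regular metric, put $i\in N_j$ into *bucket* $\lceil J\eta_{ij}\rceil$, with $J=\lceil\varepsilon^{-2}\rceil$. Try every vector of bucket counts, taking the cheapest instances in each bucket. By (1) in Appendix A, this finds $\Gamma_j$ up to $\bar L\varepsilon$.

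Each value $V_j(T)$ is computable by dynamic programming, because true positives and false negatives are independent sums of Bernoulli variables. We assume that $\psi^j$ itself is efficiently computable. Since $0\le W\le m$, the algorithm makes at most $(n+m)/\varepsilon$ moves, and it stops with $\mathrm{Gap}\le(2+\bar L)\varepsilon$. We obtain the following.

**Corollary 6.1.** Under the assumptions of Theorem 5.1, Algorithm 1 has expected regret $O(L\varepsilon)+k/m$. It runs in polynomial time for each fixed $\varepsilon$. For $F_\beta$, the time is also polynomial in $1/\varepsilon$.

## 7 Counterexamples

Both statements concern macro-F1 with $k=1$. The first shows that column moves are needed.

**Proposition 7.1.** For every $\gamma>0$ there is a sequence of independent label models, with bounded density and $\delta\to0$, such that the following holds for all sufficiently small $\varepsilon$. The optimal utility is at least $1/5$ in expectation. With probability tending to one, some partial prediction has all $R_i=0$ and utility at most $\gamma$.

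The second shows that small co-occurrence alone is not enough. If the terms $j=l$ are dropped from $\delta$, deterministic matrices qualify, and the problem becomes hard.

**Proposition 7.2.** There are constants $s$ and $\gamma>0$ such that, for every $\delta>0$, it is NP-hard to attain regret at most $\gamma$ on matrices with row sums at most $s$ and
$$\frac1m\sum_{j\ne l}\frac{\langle\eta_j,\eta_l\rangle^2}{d_jd_l}\le\delta .$$

## 8 Discussion

The hard instances for macro-F1 hide an exact tiling of the test set by labels. Theorem 5.1 shows that independent labels with small overlap offer no such coordination to exploit. What remains is the non-concavity of each label's own problem, which a column move solves directly.

The guarantee is asymptotic. The exponents in the proof are large, and we make no numerical claim about existing benchmarks. Real label sets contain dependent groups, such as synonyms, which the model does not describe. The bound in Proposition 3.3(ii) is small only if $n\gg m$. Macro-precision, macro-recall and coverage are not regular in our sense.

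We leave two questions open. Does a polynomial condition on $\delta$ suffice for all independent columns? Do moves on small groups of labels extend the result to independent clusters of labels?

## Appendix A. Regular metrics and overlap

### A.1 Regularity of $F_\beta$ and the Jaccard index

On the convex cone $0\le t\le\min(p,q)$, both metrics are ratios of linear forms and take values in $[0,1]$. Their denominators are at least a constant multiple of $p$. Hence their first derivatives are $O(1/p)$ and their second derivatives are $O(1/p^2)$, with constants depending on $\beta$. This gives conditions 1 and 2 for $p\ge2$, and boundedness gives them for $p\le1$.

Adding a set $T$ does not decrease either denominator, and leaves it at least $|T|$. This gives condition 3.

### A.2 Expected utilities

**Lemma A.1.** For distinct $i,i'\notin S$:

(a) $|V_j(S+i)-V_j(S)|\le\bar L/d_j$;

(b) $|V_j(S+i)-V_j(S+i')|\le\bar L|\eta_{ij}-\eta_{i'j}|/d_j$;

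(c) $|V_j(S+i+i')-V_j(S+i)-V_j(S+i')+V_j(S)|\le\bar L/d_j^2$.

*Proof.* Let $\lambda=d_j-1$. Since $\mathbb Ex^p\le e^{-\lambda(1-x)}$ on $[0,1]$,
$$\mathbb E\frac1{p+1}=\int_0^1\mathbb Ex^p\,dx\le\min(1,1/\lambda)\le\frac2{d_j},$$
$$\mathbb E\frac1{(p+1)^2}\le2\int_0^1(1-x)\,\mathbb Ex^p\,dx\le\min(1,2/\lambda^2)\le\frac6{d_j^2}.$$
These give (a) and (c).

For (b), condition on all entries except $i,i'$, and let $p'$ count the positives among them. The difference vanishes if $y_{ij}=y_{i'j}$. In the other two cases it takes opposite values, of size at most $2L/(p'+2)$. The probabilities of these cases differ by $|\eta_{ij}-\eta_{i'j}|$. Finally, $2L/(p'+2)\le3L/(p+1)$ always holds. ∎

Note that $|N_j|\le d_j/\varepsilon$. With $J$ buckets, repeated use of (b) gives
$$|V_j(T)-V_j(T')|\le\frac{\bar L}{J\varepsilon}\quad\text{if }T,T'\subseteq N_j\text{ have equal bucket counts.}\tag{1}$$

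*Proof of Proposition 5.2.* Let $e=\|\eta_j-\hat\eta_j\|_1/\hat d_j$. By condition 1, each partial derivative of $V_j(S)$ with respect to the column is at most $L\,\mathbb E[1/(p+1)]\le2L/d_j$ in size. If $e\le1/2$, then $d_j\ge\hat d_j/2$ on the segment between the two columns, so $V_j(S)$ changes by at most $4Le$. For $e>1/2$ this bound is trivial. Apply it to the given prediction and to the optimum under $\eta$. ∎

### A.3 Proof of Proposition 3.3

Put $\Lambda_{ii'}=\sum_j\mathbb E[\eta_{ij}\eta_{i'j}/d_j]$. Then $\delta=m^{-1}\sum_{i,i'}\Lambda_{ii'}^2$. The trace of $\Lambda$ is at most $m$, and its row sums are at most $s$.

(i) For fixed $j$, the sum over $l$ in the definition of $m\delta$ is at most $\sum_l\mathbb E\langle\eta_j,\eta_l'\rangle/d_j\le s$. So pairs meeting $H$ contribute at most $2s|H|/m$ to $\delta$.

For the other pairs, expand the square as a sum over $i,i'$. The terms $i=i'$ contribute at most $\max_i\Lambda_{ii}$. For $i\ne i'$, use $1/(d_jd_l')\le(d_j^{-2}+d_l'^{-2})/2$ and symmetry to get the bound
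$$\frac1m\sum_{j\notin H}\mathbb E\sum_{i\ne i'}\frac{\eta_{ij}\eta_{i'j}}{d_j^2}\sum_{l\notin H}\mathbb E\,\eta_{il}\eta_{i'l}.$$
This is at most the middle term of (i).

(ii) By symmetry, $\Lambda_{ii}\le m/n$ and $\Lambda_{ii'}\le s/(n-1)$ for $i\ne i'$.

(iii) By monotonicity, $\eta_{ij}\eta_{i'j}\le f_j(\langle w_j,(x_i+x_{i'})/2\rangle)$. The argument of $f_j$ is Gaussian with variance $\sigma^2\le(1+c)/2$. For a standard Gaussian $\xi$, the function $e^{u^2/2}\mathbb P(\xi>u)$ decreases on $u\ge0$. Hence, for $u\ge z$,
$$\mathbb P(\sigma\xi>u)\le e^{-(1-c)z^2/4}\,\mathbb P(\xi>u).$$
Integrate over the level sets of $f_j$ and sum over $j\notin H$. ∎

## Appendix B. From the gap to a comparison of bids

*Proof of Lemma 4.1.* The move changes a partner $l$ on a set $U\subseteq N_j\cap N_l$. By Lemma A.1(c), the change in $V_l$ is at least the sum of the effects of the single changes, minus $\binom{|U|}2\bar L/d_l^2$. This correction is at most $|U|h_{jl}$. Each eviction therefore contributes at least $-g_{il}-h_{jl}\ge-c_{ij}$, and each insertion contributes at least $g_{il}-h_{jl}=c_{ij}$. ∎

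Given bids $b$, let $\pi_{ij}$ be the $k$-th largest of $(b_{il})_{l\ne j}$, and let $z_i$ be the $(k+1)$-th largest entry of $b_i$. For a second nonnegative matrix $b^*$, define
$$D(b,b^*)=\sum_i\Big[\mathrm{top}_k(b^*_i)-kz_i-\sum_j(b^*_{ij}-\pi_{ij})_+\Big].$$
Also put
$$Z=\bar L\sum_{j\ne l}\frac{|N_j\cap N_l|^{3/2}}{d_l\sqrt{d_j}}.$$

**Lemma B.1.** Fix $\eta$, a number of buckets $J$, and a partial prediction $\mathbf S$ with bids $b$. There is a matrix $b^*$ whose $j$-th column vanishes off $N_j$, is constant on each bucket, and takes values in $[0,\bar L/d_j]$, such that
$$\mathrm{Reg}(\mathbf S)\le\mathrm{Gap}(\mathbf S)+\frac{D(b,b^*)+Z}m+\frac{\bar L}{J\varepsilon}+L\varepsilon+\frac km .$$

*Proof.* Intersect an optimal prediction with the shortlists to obtain $\mathbf S^*$. By condition 3, each label other than a filler loses at most $L\varepsilon$. Hence
$$\mathrm{Reg}(\mathbf S)\le\frac{W(\mathbf S^*)-W(\mathbf S)}m+L\varepsilon+\frac km .$$
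Put $u_j=\bar L/d_j$, $\bar\pi_{ij}=\min(\pi_{ij},u_j)$ and $\bar c_{ij}=\min(c_{ij},u_j)$.

*Choice of $b^*$.* Suppose $S_j^*$ has $q$ elements in a bucket. Let $S_j^\circ$ contain the $q$ elements of that bucket with the smallest $\pi_{ij}$. On the bucket, set $b^*_{ij}$ equal to the largest $\bar\pi_{ij}$ among these $q$ elements, or to zero if $q=0$.

The term $(b^*_{ij}-\pi_{ij})_+$ vanishes on the other elements of the bucket. On the chosen ones, it equals $b^*_{ij}-\bar\pi_{ij}$. Thus
$$\bar\pi_j(S_j^\circ)=b_j^*(S_j^*)-\sum_i(b^*_{ij}-\pi_{ij})_+ .\tag{2}$$
By (1), $V_j(S_j^*)\le V_j(S_j^\circ)+\bar L/(J\varepsilon)$.

*Columns.* Consider the move to $T=\{i\in S_j^\circ:c_{ij}\le u_j\}$. Each omitted element costs at most $u_j$, by Lemma A.1(a). Therefore
$$\Gamma_j\ge V_j(S_j^\circ)-V_j(S_j)-\bar c_j(S_j^\circ\setminus S_j)+\bar c_j(S_j\setminus S_j^\circ).$$

Let $e_{ij}=\min(h_{jl},u_j)$ if $i$ has partner $l$, and $e_{ij}=0$ otherwise. If $i\notin S_j$, the partner's bid is the smallest of $k$ rival bids, so it is at most $\pi_{ij}$. This gives $\bar c_{ij}\le\bar\pi_{ij}+e_{ij}$.

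If $i\in S_j$, at most $k-1$ rivals are selected, so the largest unselected bid is at least $\pi_{ij}$. This gives $\bar c_{ij}\ge\bar\pi_{ij}-e_{ij}$. Both inequalities also hold when there is no partner. Combining them with (2),
$$V_j(S_j^*)-V_j(S_j)\le\Gamma_j+b_j^*(S_j^*)-\sum_i(b^*_{ij}-\pi_{ij})_+-\bar\pi_j(S_j)+\sum_ie_{ij}+\frac{\bar L}{J\varepsilon}.\tag{3}$$

*Rows.* We have $\bar\pi_{ij}\ge\min(z_i,b_{ij})$ and $\sum_j(b_{ij}-z_i)_+=\mathrm{top}_k(b_i)-kz_i$. Hence
$$\sum_{j:\,i\in S_j}\bar\pi_{ij}\ge\sum_{j:\,i\in S_j}b_{ij}-\mathrm{top}_k(b_i)+kz_i\ge kz_i-R_i .$$
Also $\sum_jb_j^*(S_j^*)\le\sum_i\mathrm{top}_k(b_i^*)$. Finally,
$$\sum_{i,j}e_{ij}\le\sum_{j\ne l}|N_j\cap N_l|\sqrt{h_{jl}u_j}=Z .$$
Summing (3) over $j$ proves the lemma. ∎

## Appendix C. A uniform Poisson comparison

### C.1 One instance and one bid level

Fix an instance and a level. Let $x_1$, $x_2$ and $x_3$ count the labels whose bids exceed this level in $b$ only, in $b^*$ only, and in both. Write $|x|=x_1+x_2+x_3$ and
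$$\Delta(x)=\min(k,x_2+x_3)-k\,\mathbf 1[x_1+x_3>k]-x_2\mathbf 1[x_1+x_3<k]-x_3\mathbf 1[x_1+x_3\le k].$$

The $i$-th term of $D(b,b^*)$ is the integral of $\Delta$ over all positive levels. Indeed, $z_i$ exceeds a level exactly when more than $k$ bids do, and $\pi_{ij}$ is at most the level exactly when fewer than $k$ rival bids exceed it.

For $\mu\in\mathbb R_+^3$, let $\mathrm{Poi}(\mu)$ have independent Poisson coordinates with these means.

**Lemma C.1.** We have $|\Delta(x)|\le|x|$, and $\Delta(x)=0$ if $|x|\le1$. Moreover, $\mathbb E\Delta(\mathrm{Poi}(\mu))\le0$ for every $\mu$.

*Proof.* According as $x_1+x_3$ is above, below or equal to $k$, the value $\Delta(x)$ is $\min(k,x_2+x_3)$ minus $k$, $x_2+x_3$ or $x_3$. The first two claims follow.

Let $\varphi(v)=\mathbb E\min(k,\mathrm{Poi}(v))$. Its derivative $\varphi'(v)=\mathbb P(\mathrm{Poi}(v)<k)$ decreases, and $\varphi(v)-v\varphi'(v)=k\,\mathbb P(\mathrm{Poi}(v)>k)$. Put $v=\mu_1+\mu_3$ and $v^*=\mu_2+\mu_3$. Independence and the identity $\mathbb E[x_3F(x_3)]=\mu_3\mathbb EF(x_3+1)$ show that the last two terms of $\Delta$ have total mean $-v^*\varphi'(v)$. Thus
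$$\mathbb E\Delta(\mathrm{Poi}(\mu))=\varphi(v^*)-\varphi(v)-\varphi'(v)(v^*-v)\le0 .\qquad∎$$

### C.2 Independent families of colorings

Let $\Omega$ be a finite measure space, whose points we call cells. Label $j$ has a random set $B_j\subseteq\Omega$ of measure $|B_j|\le1$. It also has $Q\ge2$ random *colorings* $a_{j\theta}:\Omega\to\{0,e_1,e_2,e_3\}$, which vanish outside $B_j$. Here $e_1,e_2,e_3$ are the unit vectors of $\mathbb R^3$. These objects are independent across $j$. Put
$$p_j(\omega)=\mathbb P(\omega\in B_j),\quad\rho=\sum_jp_j,\quad K=\sum_j\mathbf 1_{B_j},\quad\delta_0=\frac1m\sum_{j,l}\mathbb E|B_j\cap B_l'|^2,$$
where primes denote independent copies. Assume $\rho\le r$, with $r\ge1$. Independence and Cauchy–Schwarz give
$$\int\rho\le m,\qquad\mathbb EK(K-1)\le\rho^2,\qquad\sum_j\int p_j^2=\sum_j\mathbb E|B_j\cap B_j'|\le m\sqrt{\delta_0}.\tag{4}$$

Fix an integer $M\ge2$, and let $\bar\Delta$ be $\Delta$ clipped to $[-M,M]$. Then $|\Delta-\bar\Delta|\le|x|(|x|-1)/M$. By (4), clipping changes the integral of $\Delta$, uniformly over the choice of colorings, by at most $rm/M$ in expectation.

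For a field of counts $x$ and a field of means $\mu$, define
$$\Phi(x,\mu)=\int\mathbb E\,\bar\Delta\big(x(\omega)+\mathrm{Poi}(\mu(\omega))\big)\,d\omega .$$
Lemma C.1 and the clipping bound give
$$\Phi(0,\mu)\le rm/M\quad\text{whenever }|\mu|\le\rho .\tag{5}$$

Let $f_{x,\mu}:\Omega\to[-1,1]^3$ be $1/(2M)$ times the change in the integrand caused by adding $e_1$, $e_2$ or $e_3$ to $x(\omega)$. Second differences of the integrand are at most $4M$ in size. Telescoping therefore gives, for counts $x'$ and means $\nu$,
$$|\Phi(x+x',\mu)-\Phi(x,\mu)-2M\langle x',f_{x,\mu}\rangle|\le2M\int|x'|(|x'|-1),\tag{6}$$
$$|\Phi(x,\mu+\nu)-\Phi(x,\mu)-2M\langle\nu,f_{x,\mu}\rangle|\le2M\int|\nu|^2.\tag{7}$$
To obtain (7), average the pointwise form of (6) over $x'=\mathrm{Poi}(\nu)$.

**Lemma C.2.** If $\delta_0\le Q^{-8M^4}$, then
$$\mathbb E\max_{\theta\in[Q]^m}\int\Delta\Big(\sum_ja_{j\theta_j}\Big)\le\frac{Crm}M .$$

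*Proof.* Since $|\Delta|\le K(K-1)$, cells with $\rho<1/M$ contribute at most $m/M$ in expectation. Discard them, so that $|\Omega|\le Mm$. After clipping, it suffices to bound $\mathbb E\max_\theta\Phi(\sum_ja_{j\theta_j},0)$.

*Step 1: a small net.* Put $\alpha=Q^{-M^4}$, and define seminorms on $L^2(\Omega;\mathbb R^3)$ by
$$\|f\|_j=\max_\theta|\langle a_{j\theta},f\rangle|,\qquad\|f\|_*=\frac1m\sum_j\mathbb E\|f\|_j .$$
The positive operator $\mathcal A=\sum_{j,\theta}\mathbb E[a_{j\theta}\otimes a_{j\theta}]$ satisfies
$$\|f\|_*^2\le\langle f,\mathcal Af\rangle/m,\qquad\|\mathcal A\|_{\rm HS}^2\le Q^2m\delta_0 .$$

Let $\Pi$ project onto the eigenspaces with eigenvalues above $\zeta=\alpha^2/(48M)$. Its rank is at most $Q^2m\delta_0/\zeta^2$. If $\|f\|_\infty\le1$, then $\|f\|_2^2\le3Mm$. Hence $\|f-\Pi f\|_*\le\alpha/4$ and $\|\Pi f\|_*\le5/4$.

So a subset of the unit ball of $L^\infty$ that is $\alpha$-separated in $\|\cdot\|_*$ projects to an $\alpha/2$-separated subset of a ball of radius $5/4$. By the volume bound, the unit ball has a deterministic $\alpha$-net $\mathcal N$, contained in it, with
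$$\log|\mathcal N|\le2304\,M^2Q^2\alpha^{-4}m\delta_0\log(6/\alpha)\le m/M^8 .$$
The last step uses $\delta_0\le\alpha^8$. It also uses that each of $2304$, $M^{10}$, $Q^2$ and $\log(6/\alpha)$ is at most $1/\alpha$.

*Step 2: groups.* Split the labels into $M^2$ groups $G_t$. Let $\rho_t$ and $K_t$ be the sums defining $\rho$ and $K$, restricted to $G_t$. Averaging over uniformly random partitions and using (4), we can fix a partition with
$$\sum_t\int\rho_t^2\le rm/M^2+m\sqrt{\delta_0}.\tag{8}$$

For $g\in\mathcal N$, let $\theta_j(g)$ be the first maximizer of $\langle a_{j\theta},g\rangle$, and put
$$\nu_{t,g}=\sum_{j\in G_t}\mathbb E\,a_{j\theta_j(g)}.$$
This field is deterministic, and $|\nu_{t,g}|\le\rho_t$. Let $\mathcal M_t$ be the set of sums $\nu_{1,g_1}+\dots+\nu_{t,g_t}$ with $g_1,\dots,g_t\in\mathcal N$, and let $\mathcal M_0=\{0\}$. Let $x_{>t}(\theta)$ be the sum of $a_{j\theta_j}$ over the groups after $G_t$. Define
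$$H_t=\max_{\theta,\ \mu\in\mathcal M_t}\Phi(x_{>t}(\theta),\mu).$$
We want to bound $\mathbb EH_0$, and (5) gives $H_{M^2}\le rm/M$.

*Step 3: replacing one group.* Let $\mathcal F_t$ consist of the functions $f_{x,\mu}$ with $x=x_{>t}(\theta)$ and $\mu\in\mathcal M_{t-1}$. This class is independent of the labels in $G_t$, and
$$\log|\mathcal F_t|\le m\log Q+m/M^6 .$$
For $f\in\mathcal F_t$, let $g(f)$ be the first point of $\mathcal N$ within distance $\alpha$. Put
$$X_t=\max_{g\in\mathcal N}\Big(\sum_{j\in G_t}\max_\theta\langle a_{j\theta},g\rangle-\langle\nu_{t,g},g\rangle\Big),\qquad Y_t=\max_{f\in\mathcal F_t}\sum_{j\in G_t}\|f-g(f)\|_j .$$

For every $\theta$ and every $f\in\mathcal F_t$, writing $g=g(f)$,
$$\sum_{j\in G_t}\langle a_{j\theta_j},f\rangle\le\langle\nu_{t,g},g\rangle+X_t+Y_t\le\langle\nu_{t,g},f\rangle+\alpha m+X_t+Y_t .$$
Use (6) to remove the group, and (7) to insert $\nu_{t,g}$ in its place. This yields
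$$H_{t-1}\le H_t+2M\Big(\alpha m+X_t+Y_t+\int K_t(K_t-1)+\int\rho_t^2\Big).\tag{9}$$

*Step 4: the errors.* For each $g$, the expression in $X_t$ is a centered sum of independent variables from $[-1,1]$. Hoeffding's lemma gives
$$\mathbb EX_t\le\sqrt{2m\log|\mathcal N|}\le\sqrt2\,m/M^4 .$$

For $Y_t$, condition on the later groups. For each $f$, the summands are independent, lie in $[0,2]$, and have total mean at most $\alpha m$. Take $\beta=\frac12\log(1/\alpha)$. By convexity, the moment generating function of their sum at $\beta$ is at most $\exp((e^{2\beta}-1)\alpha m/2)\le e^{m/2}$. Summing over $\mathcal F_t$ and using Jensen's inequality,
$$\mathbb EY_t\le\frac{2m\log Q+2m/M^6+m}{M^4\log Q}\le\frac{4m}{M^4}.$$

Finally, $\alpha\le M^{-4}$ and $\mathbb EK_t(K_t-1)\le\rho_t^2$. Summing (9) over the $M^2$ groups and applying (8) gives $\mathbb EH_0\le Crm/M$. ∎

## Appendix D. Proof of Theorem 5.1

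Set
$$M=\lceil s/\varepsilon^3\rceil\ge8,\qquad J=M^2,\qquad r=s/\varepsilon .$$
Then $r/M\le\varepsilon^2$ and $M\le(s/\varepsilon)^4$. For large $C$, both assumptions give $\delta\le M^{-12}$, and assumption (i) gives $\delta\le e^{-M^9}$.

We apply Lemma B.1 with this $J$. It remains to bound $Z$ and $D$ by nonnegative random variables that do not depend on $\mathbf S$ and have expectation $O(\bar L\varepsilon m)$.

**The term $Z$.** Since $|N_j\cap N_l|\le\varepsilon^{-2}\langle\eta_j,\eta_l\rangle$, Cauchy–Schwarz gives
$$\mathbb EZ\le\frac{\bar L}{\varepsilon^3}\Big(\sum_{j\ne l}\mathbb E\frac{\langle\eta_j,\eta_l\rangle^2}{d_jd_l}\Big)^{1/2}\Big(\sum_{j\ne l}\mathbb E\frac{\langle\eta_j,\eta_l\rangle}{d_l}\Big)^{1/2}\le\frac{\bar Lm\sqrt{\delta s}}{\varepsilon^3}\le\bar L\varepsilon m .$$

**Cells.** Multiply all bids by $\varepsilon/\bar L$. Take the cells $(i,\tau)\in[n]\times(0,1]$, with counting measure times Lebesgue measure. The bids of label $j$ in $b$ and $b^*$ define a coloring supported on
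$$B_j=N_j\times(0,\varepsilon/d_j].$$
By Appendix C.1, $D=(\bar L/\varepsilon)\int\Delta$. So it suffices to bound $\int\Delta$ by a nonnegative variable of mean $O(rm/M)$.

We have $|B_j|\le1$, and Markov's inequality gives $\rho\le r$. Moreover,
$$|B_j\cap B_l'|=\frac{\varepsilon|N_j\cap N_l'|}{\max(d_j,d_l')}\le\frac{\langle\eta_j,\eta_l'\rangle}{\varepsilon\sqrt{d_jd_l'}},$$
so $\delta_0\le\delta/\varepsilon^2$.

**High levels.** Put $\tau_0=\varepsilon/M^{10}$. If $B_j\cap B_l$ contains a cell above level $\tau_0$, its measure is at least $\tau_0$. Therefore
$$\int_{\tau>\tau_0}|\Delta|\le\int_{\tau>\tau_0}K(K-1)\le\frac1{\tau_0}\sum_{j\ne l}|B_j\cap B_l|^2 .$$
The right side has mean at most $m\delta M^{10}/\varepsilon^3\le m/M$. From now on we restrict to $\Omega=[n]\times(0,\tau_0]$.

**Finitely many colorings.** Consider the pairs of bid columns that vanish off $N_j$, are constant on each bucket, and take values in $\{0,1,\dots,J\}\cdot\bar L/(Jd_j)$. They define colorings $a_{j\theta}$ indexed by $Q=(J+1)^{2J}$ values of $\theta$. These depend only on $\eta_j$, and $\log Q\le2M^3$. The zero coloring is among them, so the maximum in Lemma C.2 is nonnegative.

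Let $i,i'$ share a bucket. Compare both gains with the gains at $S_j\setminus\{i,i'\}$. Lemma A.1(b) and (c) give
$$|b_{ij}-b_{i'j}|\le\frac{\bar L}{Jd_j}+\frac{2\bar L}{d_j^2}.$$
The column $b^*_j$ is already constant on buckets. After rounding, the coloring of label $j$ thus differs from some $a_{j\theta}$ on a set of measure at most $3/J+2/d_j$.

This set also lies in $B_j\cap\Omega$, whose measure is at most $d_j/M^{10}$. Use the first bound if $d_j\ge M^2$, and the second otherwise. In both cases the measure is at most $5/M^2$.

So $\Delta$ changes only on a set of measure at most $5m/M^2$, and there by at most $2K$. Since $\mathbb E\int K^2\le2rm$, Cauchy–Schwarz bounds the total change, uniformly in $\mathbf S$, by a variable of mean $O(rm/M)$. It remains to show that
$$\mathbb E\max_\theta\int_\Omega\Delta\Big(\sum_ja_{j\theta_j}\Big)=O(rm/M).\tag{10}$$

**Assumption (i).** Here $\delta_0\le Me^{-M^9}\le Q^{-8M^4}$, so (10) is Lemma C.2.

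**Assumption (ii).** Let $\bar d_j=\mathbb Ed_j$. Labels with $\bar d_j\le M^8$ have $\mathbb E|B_j\cap\Omega|\le M^{-2}$. We delete them, which costs $O(rm/M)$ by the same Cauchy–Schwarz bound. Then we clip $\Delta$ as in Appendix C.2.

Fix $\theta$ and put $F_\theta=\Phi(\sum_ja_{j\theta_j},0)$. Replace the labels one at a time by their mean fields. For a single label, (6) has no error term. By (7), (5) and (4),
$$\mathbb EF_\theta\le rm/M+2Mm\sqrt{\delta_0}=O(rm/M).$$

Next reveal the columns one at a time. By (6), the $j$-th martingale increment of $F_\theta$ is $2M(X-\mathbb EX)$, conditionally on the earlier columns. Here $X=\langle a_{j\theta_j},f\rangle$, where $f$ depends only on those columns and $\|f\|_\infty\le1$.

Define $\bar X$ like $X$, but with $\bar d_j$ in place of $d_j$ in the bids. The two colorings differ on measure at most $2|d_j-\bar d_j|/\bar d_j$. Hence $|X-\bar X|\le4|d_j-\bar d_j|/\bar d_j$.

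Both $\bar X$ and $(d_j-1)/\bar d_j$ are sums of independent terms, with the $i$-th term bounded in size by $\eta_{ij}/\bar d_j$. Each sum has variance at most $1/\bar d_j$. Bernstein's inequality gives
$$\mathbb P(|X-\mathbb E\bar X|>u)\le4e^{-\bar d_ju^2/C}$$
for $u\le2$. The same bound holds for $u>2$, because $|X-\mathbb E\bar X|\le2$.

So $X-\mathbb EX$ is subgaussian with variance proxy $C/M^8$, and $F_\theta-\mathbb EF_\theta$ is subgaussian with variance proxy $Cm/M^6$. Taking the maximum over $Q^m$ choices adds at most $Cm\sqrt{\log Q}/M^3=O(m/M)$ to the mean. This proves (10), and with it the theorem. ∎

## Appendix E. Proofs of the counterexamples

### E.1 Proof of Proposition 7.1

Fix a large multiple $w$ of 4, take $\varepsilon\le1/w$, and let $A\to\infty$. There is a common pool of $A^2$ instances and one filler with a zero column. The other columns are independent, and all unspecified entries are zero.

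- There are $A$ labels of type I. Each has probability 1 on a uniformly random $A$-subset of the pool, its *strong* instances. It has probability $1/w$ on a uniformly random $wA$-subset of a private set of size $wA^2$, its *weak* instances.
- There are $\lceil4A\log(4w)/w\rceil$ labels of type II. Each has probability 1 on a uniformly random $wA/4$-subset of the pool.

The density is bounded in terms of $w$. Proposition 3.3(i), with $H=\emptyset$, gives $\delta=O_w(1/A)$.

*A good prediction.* Give each type I label the $a$ strong instances that it shares with no other type I label. Then $\mathbb Ea\ge A/e$. By Jensen's inequality, its expected F1 is at least $2a/(a+2A)\ge2a/(3A)$. For large $w$, the expected optimum is therefore at least $1/5$.

*A bad row optimum.* Call a pool instance *blocked* if a type II label has probability 1 on it. Each is unblocked with probability at most $1/(4w)$, and these events are pairwise negatively correlated. By Chebyshev's inequality, the unblocked fraction is at most $1/(3w)$ with probability tending to one. Hoeffding's inequality and a union bound then show that, with probability tending to one, every type I label has at most $A/(2w)$ unblocked strong instances. Assume this event.

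Consider the partial predictions in which type I labels hold all their weak instances and type II labels hold all blocked instances. We claim that row moves stay in this family.

On a blocked instance, a type I label has gain below $2/(wA)$. Put $\lambda=wA/4$. A type II label that shortlists the instance and holds $t<\lambda$ others has gain
$$\frac{2\lambda}{(t+\lambda)(t+\lambda+1)}>\frac2{wA}.$$

Now take a type I label holding $a\le A/(2w)$ strong instances. Let $Y\sim\mathrm{Bin}(wA,1/w)$ count its weak positives, and put $E=wA+a+A+Y$. By symmetry, its gain on a weak instance is
$$\mathbb E\,\frac{2\,[\,YE/(wA)-a-Y\,]}{E(E-1)}.$$
The bracket is at least $(Y-A/2)/w$, and $wA\le E\le(2w+2)A$. Since $Y\ge3A/4$ with probability tending to one, this gain is positive for large $A$, uniformly in $a$. This proves the claim.

A maximizer of $W$ within the family therefore has all $R_i=0$. Each type I label has expected F1 at most $2(a+A)/(wA)\le3/w$. The type II labels form a fraction $O(\log w/w)$ of all labels. So the utility is at most $\gamma$ for large $w$. ∎

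### E.2 Proof of Proposition 7.2

We use the following result of Petrank [15]. There are constants $B\ge2$ and $\gamma_0>0$ for which this problem is NP-hard. Given $3u$ elements and a family $\mathcal T$ of triples, with each element in at most $B$ triples, distinguish between two cases:

- there is a perfect matching;
- every matching covers at most a $1-\gamma_0$ fraction of the elements.

*Construction.* Fix a large constant $P$, and put $A=3P^{B-1}$. Number the triples containing each element. Create instances $(e,v)$ for all elements $e$ and all $v\in[P]^B$. Create labels $(T,c)$ for all $T\in\mathcal T$ and $c\in[P]$.

Label $(T,c)$ has probability 1 on $(e,v)$ if $e\in T$ and the coordinate of $v$ numbered by $T$ equals $c$. These are its $A$ strong instances. It also has probability $1/4$ on $4A$ private instances. All other entries are zero, and we add one label with a zero column. There are $m'=P|\mathcal T|\le BuP$ nonzero columns.

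Row sums are at most $B$. Two distinct columns have inner product at most $A/P$, and the inner products of one column with all others sum to at most $BA$. So the overlap sum in the proposition is at most $B/(4P)$, which is below $\delta$ for large $P$.

*Value of a label.* Suppose a label takes a fraction $x$ of its strong instances and a fraction $z$ of its private ones. Any other instances only lower its F1. Replacing $p$ by its mean $2A$ changes F1 by at most $|p-2A|/(2A)$. Hence the expected F1 is within $A^{-1/2}$ of
$$f(x,z)=\frac{2(x+z)}{x+4z+2}.$$
This function is monotone in $z$ and concave in $x$. Taking the tangent of $f(\cdot,0)$ at $1$ and the tangent of $f(\cdot,1)$ at $0$, we get
$$f(x,z)\le\frac{1+x}3-\frac{\min(x,1-x)}{18}.$$
There are $uPA$ strong instances in total, so $\sum_jx_j\le uP$.

*Completeness.* Given a perfect matching, let the copies of matched triples take their strong instances. Let the other nonzero labels take their private instances, and give the rest to the zero column. The sum of $f$ is $(m'+uP)/3$.

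*Soundness.* Suppose the sum of $f$ is at least $(m'+uP)/3-\kappa uP$. Then
$$uP-\sum_jx_j+\sum_j\min(x_j,1-x_j)\le18\kappa uP .$$
Call label $j$ *open* if $x_j>1/2$. Call a strong instance *bad* unless it is strong for exactly one open label. A bad instance is given to none of its labels, or is given to a label that is not open, or is missed by one of its open labels. So at most a fraction $18\kappa$ of the strong instances are bad.

Choose $c(T)$ independently and uniformly for each triple, and select $T$ if $(T,c(T))$ is open. The expected fraction of elements not covered exactly once is at most $18\kappa$. Fix an outcome attaining this bound, and remove all selected triples containing an element covered more than once. The result is a matching that covers at least a $1-18\kappa(1+3B)$ fraction of the elements.

Choose $\kappa$ with $18\kappa(1+3B)<\gamma_0$, and then $P$ with $BA^{-1/2}\le\kappa/4$. The optimal utilities in the two cases are then separated by at least $\kappa uP/(2m)\ge\kappa/(4B)$. Utilities are computable in polynomial time, so a prediction with regret at most $\kappa/(8B)$ would distinguish the cases. ∎
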